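\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Dts}{D^{\mathrm{ts}}}
\newcommand{\Cts}{C^{\mathrm{ts}}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}

\title{When Does Randomizing a Summary Help?\\ Strict Separation without Common Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary $S$ of a data set $Y$ can be charged the mutual information $I(Y;S)$ and judged by how well it preserves the posterior. Bansal, Poudel and Scott proved that, when the sampling laws have a common support, stochastic summaries strictly beat time-shared deterministic ones at every interior budget. They left open a characterization for differing supports. We give one for all experiments with finite Bayes information. The two frontiers meet at a budget exactly when it lies between the entropies of two quantizers that satisfy an explicit exponential-moment inequality. Jointly quantizing finitely many independent data sets never adds a meeting point. It follows that separation holds at all interior budgets as soon as a positive fraction of observations rule out no parameter value, or the posteriors form a connected family. We then show that, for every support pattern, a generic experiment has a threshold at the G\'acs--K\"orner common information of parameter and data. The frontiers agree below it and separate at almost every interior budget above it, with no exceptions when the observations are nonatomic.
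\end{abstract}

\section{Introduction}
Most methods of simulation-based inference pass the data $Y$ through a summary $S$ before estimating the posterior of a parameter $\theta$ \citep{cranmer}. \citet{bps} propose comparing summaries at a fixed information rate $I(Y;S)$. The least posterior error at each rate is then the information-bottleneck frontier \citep{tishby}. Their main theorem says that deterministic summaries stay strictly above this frontier at every interior rate, even if one may choose among them at random and tell the decoder the choice.

That theorem assumes that almost no observation excludes any parameter value. The assumption fails for uniform noise, unknown endpoints and unknown population sizes. It cannot simply be deleted, because the frontiers coincide for deterministic targets and for erasure experiments. \citet{bps} list the characterization for differing supports as an open problem, and note that their theorem does not address block codes. We take up two questions:
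\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item For a given experiment, at exactly which rates can deterministic summaries, of one data set or of several, match stochastic ones?
\item What is this set of rates for a typical experiment with prescribed supports?
\end{enumerate}

Theorem~\ref{thm:main} answers the first question with a necessary and sufficient condition. The frontiers can meet only if some deterministic quantizer is exactly optimal. Each cell of such a quantizer must be isolated: every observation outside it puts a fixed amount of posterior mass on parameter values that cannot produce the cell. This gives sufficient conditions for separation that are much weaker than common support (Corollary~\ref{cor:support}).

Theorem~\ref{thm:generic} answers the second. Randomization is plainly useless while the budget can be spent on a variable computable both from $\theta$ and from $Y$, that is, up to the common information of \citet{gk}. We show that generically this is the only obstruction, apart from a null set of rates.

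Section~\ref{sec:setup} fixes notation, and Sections~\ref{sec:main} and~\ref{sec:generic} present the two answers. Full proofs are in Appendices~\ref{app:found}--\ref{app:examples}. Appendix~\ref{app:related} discusses earlier work and the tools we borrow from it.

\section{Posterior preservation with a price on information}
\label{sec:setup}
Spaces are standard Borel and logarithms are natural. An experiment has prior $\pi$, sampling laws $P_\theta$, predictive law $P_Y$ and posteriors $\Pi_y$. We assume $0<I:=I(\theta;Y)<\infty$, so the density $f:=dP_{\theta Y}/d(\pi\otimes P_Y)$ exists. A \emph{summary} is a variable $S$ with $\theta\to Y\to S$ a Markov chain. It has rate $I(Y;S)$ and distortion $\Delta(S):=\E\,\KL(\Pi_Y\Vert\Pi_S)$, where $\Pi_S:=P_{\theta\mid S}$.

A \emph{quantizer} is a countably valued function $T$ of $Y$ with $H(T)<\infty$. We identify it with its partition into cells of positive probability, modulo null sets. The posterior $\Pi_A$ given a cell $A$ has $\pi$-density $P_\theta(A)/P_Y(A)$. A \emph{revealed mixture} picks one of finitely many summaries independently of the experiment and includes the choice in its output.

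Let $D^\star(R)$ be the infimum of the distortion over summaries of rate at most $R$, and let $\Dts(R)$ be the same infimum over revealed mixtures of quantizers. Put $R_0:=\inf\{R:\Dts(R)=0\}$, and call the rates in $(0,R_0)$ \emph{interior}. Let $n\Dts_n(R)$ be the time-sharing frontier, at rate $nR$, of $n$ independent copies of $(\theta,Y)$.

We use the following facts from \citet[Lemmas 2.2, A.1, A.2 and Proposition A.3]{bps}. Distortion satisfies $\Delta(S)=I-I(\theta;S)\le\E\,\KL(\Pi_Y\Vert Q_S)$ for every decoder $Q_S$. A deterministic summary has finite rate exactly when it is a quantizer, and the rate is then its entropy. Rate and distortion are averaged by revealed mixing, and finite quantizers reach arbitrarily small distortion. Consequently both frontiers are continuous and convex, start at $I$, stay at or above $I-R$, and decrease to zero.

For $\lambda\ge0$ and summaries of finite rate, write
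\[
F_\lambda(S):=I(\theta;S)-\lambda I(Y;S),\qquad V(\lambda):=\sup_S F_\lambda(S)\ge0 .
\]
Call $S$ \emph{$\lambda$-optimal} if $F_\lambda(S)=V(\lambda)$. Call $\lambda$ a \emph{slope at $R$} if $V(\lambda)=I-D^\star(R)-\lambda R$, that is, if $-\lambda$ is a subgradient of $D^\star$ at $R$. Slopes exist at every interior rate and lie in $(0,1]$ (Lemma~\ref{lem:slope}).

\section{When is time-sharing optimal?}
\label{sec:main}
For a set $A$ of observations, let $N_A:=\{\theta:P_\theta(A)=0\}$ be the parameter values that cannot produce it. Then $\Pi_y(N_A)=0$ for almost every $y\in A$.

\begin{definition}[Margin and certificate]
The \emph{margin} $m(T)$ of a quantizer is the largest $m\in[0,1]$ such that, for each cell $A$, $\Pi_y(N_A)\ge m$ for almost every $y\notin A$. The quantizer is \emph{$\lambda$-certified} if, for every probability measure $Q$ on $\Theta$,
\begin{equation}
\label{eq:cert}
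\sum_{\text{cells }A}\E\left[\exp\left\{\frac{\KL(\Pi_Y\Vert\Pi_A)-\KL(\Pi_Y\Vert Q)}{\lambda}\right\}\,\middle|\,Y\in A\right]\le1 .
\end{equation}
\end{definition}

\subsection{The main characterization}
\begin{theorem}[Exact criterion for separation]
\label{thm:main}
For any experiment with $0<I<\infty$ and any $0<R<R_0$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $D^\star(R)=\Dts(R)$.
\item $D^\star(R)=\Dts_n(R)$ for some $n\ge1$.
\item For some $\lambda\in(0,1]$ there are $\lambda$-certified quantizers $T_-$ and $T_+$, possibly equal, with $H(T_-)\le R\le H(T_+)$.
\end{enumerate}
If they hold, any slope at $R$ can serve as $\lambda$, and $m(T_\pm)\ge\lambda$. If they fail, then for each $n$ some finite-alphabet summary of a single data set has rate exactly $R$ and distortion strictly below $\Dts_n(R)$.
\end{theorem}

\begin{proof}[Proof sketch]
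Equality yields nearly $\lambda$-optimal quantizers with limiting entropies on both sides of $R$. A weak limit of quantizers may be stochastic. Here it cannot be, because any randomness in the limit would lower its rate and push $F_\lambda$ above $V(\lambda)$. So optimal quantizers exist. Adding a rarely used symbol decoded as $Q$ shows that they satisfy \eqref{eq:cert}, and the choice $Q=(1-t)\Pi_A+t\pi$ with $t\downarrow0$ gives the margin. For an optimal block quantizer and $\lambda<1$, the data sets are conditionally independent given its output. Freezing all but one of them then gives optimal quantizers with the right average entropy. See Appendix~\ref{app:main}.
\end{proof}

The margin bound turns the theorem into conditions that can be read off a model. Define
\[
K:=\sup\{H(T):H(T\mid\theta)=0\},\qquad K^+:=\sup\{H(T):m(T)>0\}.
\]
The first quantity is the G\'acs--K\"orner common information. Let $e(y):=\pi\{\theta:f(\theta,y)=0\}$ be the prior mass excluded by $y$. Let $\cZ\subset L^1(\pi)$ be the support of the law of $\Pi_Y$ in total variation.

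\begin{corollary}[Separation without common support]
\label{cor:support}
The frontiers agree on $[0,K]$, and $D^\star(R)<\Dts_n(R)$ for all $n$ whenever $K^+<R<R_0$. Either of the following conditions implies $K^+=0$, and hence separation at every interior rate:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\operatorname{ess\,inf}_y e(y)=0$;
\item $\cZ$ is connected.
\end{enumerate}
\end{corollary}

\subsection{Remarks about Theorem~\ref{thm:main}}
\paragraph{Parameter-dependent supports.}
Common support is the condition $\operatorname{ess\,sup}_y e(y)=0$. Part (a) therefore contains Theorem~4.3 of \citet{bps}, with the supremum weakened to an infimum. Given $0<I<\infty$, it covers a binomial count with an unknown number of trials, where the count zero excludes nothing. It also covers samples from $\mathrm{Unif}(0,\theta)$, where a small maximum excludes little.

Part (b) covers models in which every observation excludes a great deal. Let $Y_i=\theta+U_i$ for $i\le k$, with independent $U_i$ uniform on a convex body $B\subset\mathbb R^d$ and an everywhere positive prior density. The predictive density is positive exactly on the open convex set $\{y:\bigcap_i(y_i-\operatorname{int}B)\ne\varnothing\}$. On this set $y\mapsto\Pi_y$ is continuous by dominated convergence. So $\cZ$, the closure of its image, is connected.

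\paragraph{Binary observations.}
If $Y$ takes two values, the erasure example of \citet{bps} is the only kind of obstruction. Equality at an interior rate forces $T_-$ to be constant and $T_+=Y$. Both are $\lambda$-optimal (Lemma~\ref{lem:cert}), so $I=\lambda H(Y)$. Since $m(Y)\ge\lambda$, one can garble $\theta$ into a variable that equals $Y$ with probability $\lambda$, independently of $Y$, and is erased otherwise. This variable carries all $\lambda H(Y)$ nats that $\theta$ has about $Y$.

\paragraph{Can the criterion be made efficient?}
Condition (iii) involves a search over quantizers and over $Q$. Unless $\mathrm P=\mathrm{NP}$, no criterion valid for all finite experiments can be checked in polynomial time (Proposition~\ref{prop:hard}).

\section{What happens for a typical experiment?}
\label{sec:generic}
Erasure experiments can have $K=0$ and equality at every rate. To see how special this is, we vary the experiment and keep its null sets fixed. Let $\cH$ be the set of measurable $h:\Theta\times\mathcal Y\to(0,1]$ with the $L^1(P_{\theta Y})$ metric, and put $P^h\propto hP_{\theta Y}$. To vary only the prior, let $\cW:=\{w\in L^\infty(\pi):\operatorname{ess\,inf}w>0\}$ and $\pi_w\propto w\pi$. Both are Baire spaces, and \emph{generic} means outside a countable union of nowhere dense sets. Below, $K$, $R_0$ and the frontiers are those of the reweighted experiment.

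\begin{theorem}[Common information is the generic threshold]
\label{thm:generic}
Start from any experiment with $0<I<\infty$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For generic $h\in\cH$, $D^\star(R)<\Dts(R)$ for Lebesgue-almost every $R\in(K,R_0)$.
\item If $P_Y$ is nonatomic, then for generic $h\in\cH$,
\[
D^\star(R)<\Dts(R)\quad\Longleftrightarrow\quad K<R<R_0 .
\]
\item If $\cZ$ is compact, then for generic $w\in\cW$, with the sampling laws fixed, separation fails at only countably many rates in $(K,R_0)$. If $\Theta$ is finite, then for Lebesgue-almost every prior it fails at only finitely many.
\end{enumerate}
\end{theorem}

The exceptional rates cannot be removed from (i) or (iii). Appendix~\ref{app:examples} gives a $3\times3$ experiment with $K=0$ whose frontiers touch at an interior rate, and continue to do so under all small reweightings.

\begin{proof}[Proof sketch]
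Compactness leaves countably many quantizers of positive margin. Equality at a rate above $K$ that is not one of their entropies requires two of them to be optimal at the same $\lambda<1$. Such a tie gives two equations for the single unknown $\lambda$. Eliminating $\lambda$ leaves a nontrivial analytic equation for the prior, which proves (iii). Truncation and continuity of the frontiers in $h$ give (i). For (ii), changing $h$ on small sets of observations destroys every margin strictly between $0$ and $1$. See Appendix~\ref{app:generic}.
\end{proof}

\section{Limitations and Conclusion}
\paragraph{Limitations.}
Our compactness argument gives no numerical lower bound on the gap, and we claim no gap that is uniform in the block length. Outside finite parameter spaces, our notion of genericity is topological and says nothing about a particular model. For a particular model one should use Theorem~\ref{thm:main} or Corollary~\ref{cor:support}. We do not know whether varying the prior alone suffices when $\cZ$ is not compact.

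\paragraph{Conclusion.}
The advantage of stochastic summaries does not depend on common support. Time-sharing is optimal exactly between the entropies of quantizers certified at a common price, and their cells must be isolated by excluded parameter values. Generically, and up to a null set of rates, randomization starts to help when the common information of parameter and data is used up.

\appendix
\section{Foundations: optimal quantizers}
\label{app:found}
Write $\varphi(y):=\KL(\Pi_y\Vert\pi)$, so that $\E\varphi(Y)=I<\infty$. After the first lemma, $\lambda\in(0,1]$ is fixed.

\begin{lemma}[Interior slopes]
\label{lem:slope}
If $0<R<R_0$, then $D^\star(R)>0$, a slope at $R$ exists, and every such slope lies in $(0,1]$.
\end{lemma}
\begin{proof}
Suppose that summaries $S_k$ of rate at most $R$ have $\Delta(S_k)\to0$. By Pinsker's inequality, $\Pi_{S_k}\to\Pi_Y$ in probability in the Polish space $L^1(\pi)$. Mutual information is weakly lower semicontinuous, so
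\[
I(Y;\Pi_Y)=I(\Pi_Y;\Pi_Y)\le\liminf_k I(\Pi_Y;\Pi_{S_k})\le R .
\]
Then $\Pi_Y$ is a quantizer with zero distortion and entropy at most $R$, contradicting $R<R_0$. Thus $D^\star(R)>0$, which rules out the slope $0$. Slopes exist by convexity. They are at most $1$ because $0\le V(\lambda)=I-D^\star(R)-\lambda R\le(1-\lambda)R$.
\end{proof}

\subsection{Equality forces attainment}
\begin{lemma}[Limits of nearly optimal quantizers]
\label{lem:compact}
If quantizers $T_k$ satisfy $F_\lambda(T_k)\to V(\lambda)$, then there is a $\lambda$-optimal quantizer whose entropy is a subsequential limit of $H(T_k)$.
\end{lemma}
\begin{proof}
Since $\lambda H(T_k)\le I-F_\lambda(T_k)$, we may assume $H(T_k)\to r<\infty$. Label the cells $1,2,\dots$ in order of decreasing probability $p_{k,c}$. Then $p_{k,c}\le1/c$, so
\begin{equation}
\label{eq:tight}
\Prob(T_k\ge M)\le H(T_k)/\log M\qquad(M\ge2).
\end{equation}
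Along a diagonal subsequence, $\mathbf 1\{T_k=c\}$ converges weak-$*$ in $L^\infty(P_Y)$ to some $q_c\ge0$, for every $c$. We have $\sum_cq_c\le1$, and \eqref{eq:tight} gives equality almost everywhere. Let $S$ be the summary with $\Prob(S=c\mid Y=y)=q_c(y)$.

For almost every $\theta$, $f(\theta,\cdot)\in L^1(P_Y)$, so $x_{k,c}(\theta):=\Prob(T_k=c\mid\theta)\to\Prob(S=c\mid\theta)$. In the series
\[
I(\theta;T_k)=\sum_c\Big\{\int x_{k,c}\log x_{k,c}\,d\pi-p_{k,c}\log p_{k,c}\Big\},
\]
each term is nonnegative and, by bounded convergence, tends to the corresponding term for $S$. By convexity of $\KL(\cdot\Vert\pi)$, the terms with $c\ge M$ sum to at most $\E[\varphi(Y);T_k\ge M]$. This tends to zero as $M\to\infty$, uniformly in $k$, by \eqref{eq:tight}. Hence $I(\theta;T_k)\to I(\theta;S)$, and $I(\theta;S)=V(\lambda)+\lambda r$.

Fatou's lemma gives $H(S)\le r$. Therefore
\[
V(\lambda)\ge F_\lambda(S)=V(\lambda)+\lambda\{r-H(S)\}+\lambda H(S\mid Y).
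\]
Both added terms must vanish. So $S$ is a $\lambda$-optimal quantizer with entropy $r$.
\end{proof}

\begin{lemma}[Bracketing]
\label{lem:bracket}
If $I-\Dts(R)-\lambda R=V(\lambda)$, there are $\lambda$-optimal quantizers with $H(T_-)\le R\le H(T_+)$.
\end{lemma}
\begin{proof}
Take mixtures of quantizers with rates $r_k\le R$ and distortions $d_k\to\Dts(R)$. The deficit $\delta(T):=V(\lambda)-F_\lambda(T)\ge0$ has mean
\[
\bar\delta_k=d_k-\Dts(R)-\lambda(R-r_k)
\]
in the $k$th mixture. Thus $\bar\delta_k\to0$ and $r_k\to R$. The components with $\delta>\bar\delta_k^{1/2}$ have total weight at most $\bar\delta_k^{1/2}$. Since $\lambda H(T)\le I+\delta(T)$, they contribute $o(1)$ to the rate. So among the other components, one has entropy at most $R+o(1)$ and one has entropy at least $R-o(1)$. Apply Lemma~\ref{lem:compact} to these two sequences.
\end{proof}

\subsection{The certificate and its consequences}
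For a quantizer $T$ and $y$ in its cell $A$, put
\[
c_T(y):=\KL(\Pi_y\Vert\Pi_A)+\lambda\log\frac1{P_Y(A)},\qquad
\rho_Q(y):=\exp\frac{c_T(y)-\KL(\Pi_y\Vert Q)}{\lambda}.
\]
Then $c_T\ge0$ and $\E c_T=I-F_\lambda(T)<\infty$. Inequality \eqref{eq:cert} reads $\E\rho_Q\le1$.

\begin{lemma}[Dual criterion]
\label{lem:cert}
A quantizer is $\lambda$-optimal if and only if it is $\lambda$-certified.
\end{lemma}
\begin{proof}
Let $T$ be certified and let $S$ have finite rate. The function $\rho_{\Pi_s}(y)$ has mean at most one under $P_Y\otimes P_S$. The Donsker--Varadhan inequality gives
\[
\lambda I(Y;S)\ge\lambda\E\log\rho_{\Pi_S}(Y)=I-F_\lambda(T)-\Delta(S),
\]
which is $F_\lambda(S)\le F_\lambda(T)$.

Conversely, let $T$ be optimal. Fix $Q$ and $0<t\le1/2$, and put $Z_t:=1-t+t\rho_Q$. Then $\log(1-t)\le\log Z_t\le c_T/\lambda$, so $\log Z_t$ is integrable. Let $S$ equal a new symbol $*$ with probability $t\rho_Q(y)/Z_t(y)$, and equal $T$ otherwise. Call its kernel $q$. Use the reference law $\nu(A)=(1-t)P_Y(A)$, $\nu(*)=t$, and the decoder $Q_A=\Pi_A$, $Q_*=Q$. Whenever $q(s\mid y)>0$,
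\[
\lambda\log\frac{q(s\mid y)}{\nu(s)}+\KL(\Pi_y\Vert Q_s)=c_T(y)-\lambda\log Z_t(y).
\]
The left side has mean at least $\lambda I(Y;S)+\Delta(S)$. Hence $F_\lambda(S)\ge F_\lambda(T)+\lambda\E\log Z_t$, and so $\E\log Z_t\le0$. As $t\downarrow0$, the functions $t^{-1}\log Z_t\ge-2$ converge to $\rho_Q-1$. Fatou's lemma gives $\E\rho_Q\le1$.
\end{proof}

\begin{lemma}[Margin bound]
\label{lem:margin}
A $\lambda$-certified quantizer has $m(T)\ge\lambda$.
\end{lemma}
\begin{proof}
Fix a cell $A$ and let $Q_t:=(1-t)\Pi_A+t\pi$. On $A$ we have $\rho_{Q_t}\ge(1-t)^{1/\lambda}/P_Y(A)$, so
\begin{equation}
\label{eq:off}
\E[\rho_{Q_t};Y\notin A]\le1-(1-t)^{1/\lambda}\le t/\lambda .
\end{equation}
For almost every $y$,
\[
\KL(\Pi_y\Vert Q_t)=\varphi(y)-\int\log\Big\{(1-t)\frac{P_\theta(A)}{P_Y(A)}+t\Big\}\,\Pi_y(d\theta).
\]
The integrand lies between $\log t$ and $-\log P_Y(A)$. It equals $\log t$ on $N_A$ and has a finite limit elsewhere. By bounded convergence, $\KL(\Pi_y\Vert Q_t)/\log(1/t)\to\Pi_y(N_A)$ as $t\downarrow0$. Thus $\rho_{Q_t}(y)/t\to\infty$ wherever $\Pi_y(N_A)<\lambda$. By \eqref{eq:off} and Fatou's lemma, such $y$ form a null subset of $A^c$.
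\end{proof}

\begin{lemma}[Ties]
\label{lem:tie}
If quantizers $T$ and $T'$ are both $\lambda$-optimal, then $c_T=c_{T'}$ almost everywhere.
\end{lemma}
\begin{proof}
Apply the certificate of $T$ with $Q=\Pi_{A'}$, and average over the cells $A'$ of $T'$ with weights $P_Y(A')$. Keeping only the cell that contains $Y$ gives $\E\exp\{(c_T-c_{T'})/\lambda\}\le1$. Since $\E c_T=\E c_{T'}$, equality holds in Jensen's inequality, and the exponent vanishes almost surely.
\end{proof}

\section{The characterization for general experiments}
\label{app:main}
\begin{lemma}[Independent experiments]
\label{lem:product}
The product of two independent experiments has $V=V^1+V^2$. If a quantizer $T$ of $(Y_1,Y_2)$ is $\lambda$-optimal, then almost every section $T(\cdot,y_2)$ is a $\lambda$-optimal quantizer of $Y_1$. If also $\lambda<1$, then $I(Y_1;Y_2\mid T)=0$.
\end{lemma}
\begin{proof}
Write $F^i$ for the objective $F_\lambda$ of experiment $i$. A finite-rate summary $S$ of the product, together with any variables of one experiment, is a finite-rate summary for the other. By independence and the chain rule,
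\[
I(\theta_1,\theta_2;S)=I(\theta_2;S)+I(\theta_1;S,\theta_2),\qquad
I(Y_1,Y_2;S)=I(Y_2;S)+I(Y_1;S,Y_2).
\]
Given $Y_2$, the variable $\theta_2$ is independent of $(\theta_1,Y_1,S)$. Hence $I(\theta_1;S,\theta_2)\le I(\theta_1;S,Y_2)$ and $I(Y_1;S,Y_2)=I(Y_1;S,\theta_2)+I(Y_1;Y_2\mid S,\theta_2)$. These give, respectively,
\begin{align}
F_\lambda(S)&\le F^2(S)+F^1(S,Y_2),\label{eq:p1}\\
F_\lambda(S)&=F^2(S)+F^1(S,\theta_2)-\lambda I(Y_1;Y_2\mid S,\theta_2).\label{eq:p2}
\end{align}
So $V\le V^1+V^2$, and product summaries give equality.

Now take $S=T$ optimal. By \eqref{eq:p1}, $F^2(T)=V^2$ and $F^1(T,Y_2)=V^1$. The sections have mean entropy $H(T\mid Y_2)<\infty$ and mean objective $F^1(T,Y_2)$, so almost all are optimal quantizers. By \eqref{eq:p2}, $I(Y_1;Y_2\mid T,\theta_2)=0$. Expanding $I(Y_1;Y_2,\theta_2\mid T)$ in both orders then gives $I(Y_1;\theta_2\mid T)=I(Y_1;Y_2\mid T)$. Consequently
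\[
0\ge F^2(T,Y_1)-F^2(T)=(1-\lambda)I(Y_1;Y_2\mid T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (iii). By Lemma~\ref{lem:cert}, a revealed mixture of $T_-$ and $T_+$ with rate exactly $R$ is $\lambda$-optimal. No summary of rate at most $R$ can then have smaller distortion, which is (i). Clearly (i) implies (ii).

Let $\lambda$ be any slope at $R$. By Lemma~\ref{lem:product}, the $n$-fold experiment has value $nV(\lambda)$. In particular $D^\star(R)\le\Dts_n(R)$. If (ii) holds, Lemma~\ref{lem:bracket} applied to that experiment gives optimal block quantizers with entropies on both sides of $nR$. Let $T$ be either of them, and let $Y_{-i}$ denote all data sets but the $i$th. We have $H(T)=\sum_iI(Y_i;T,Y_1,\dots,Y_{i-1})$ and
\begin{equation}
\label{eq:chain}
I(Y_i;T)\le I(Y_i;T,Y_1,\dots,Y_{i-1})\le I(Y_i;T,Y_{-i})=H(T\mid Y_{-i}).
\end{equation}
The last quantity is the mean entropy of the sections in coordinate $i$, almost all of which are $\lambda$-optimal. Hence some optimal section has entropy at least $H(T)/n$, and this supplies $T_+$. If $\lambda<1$, the two ends of \eqref{eq:chain} are equal by Lemma~\ref{lem:product}. Then some optimal section has entropy at most $H(T)/n$, and this supplies $T_-$. If $\lambda=1$, then $V(1)=0$ and we take $T_-$ constant. Lemmas~\ref{lem:cert} and~\ref{lem:margin} give (iii) and the margin bound.

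If the conditions fail, choose $S$ with rate at most $R$ and $\Delta(S)<\Dts_n(R)$. Since $I(\theta;S)$ is a supremum over finite quantizations of $S$, we may take $S$ finite-valued. Choose a finite quantizer $U$ with $\Delta(U)<D^\star(R)$, which is possible by Lemma~\ref{lem:slope}. Necessarily $H(U)>R$. A revealed mixture of $S$ and $U$ has rate exactly $R$ and distortion below $\Dts_n(R)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
A quantizer with $H(T\mid\theta)=0$ has $I(\theta;T)=H(T)$. Mixing it with a constant, and using continuity, gives $D^\star(R)=\Dts(R)=I-R$ on $[0,K]$. Equality at an interior rate implies $R\le H(T_+)\le K^+$ by Theorem~\ref{thm:main}.

Now let $T$ be nonconstant, with margin $m>0$ and largest cell probability $p<1$. Each cell $A$ has $\pi(N_A)=\E\,\Pi_Y(N_A)\ge m(1-p)$. Almost every $y\in A$ has $\Pi_y(N_A)=0$, and therefore $e(y)\ge m(1-p)$. So (a) fails. The continuous function $z\mapsto z(N_A)$ maps $\cZ$ into $\{0\}\cup[m,1]$ and takes values in both parts. So (b) fails.
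\end{proof}

\section{Generic experiments}
\label{app:generic}
\subsection{Varying the prior}
\begin{proof}[Proof of Theorem~\ref{thm:generic}(iii)]
Reweighting by $w\in\cW$ multiplies posterior densities by factors bounded away from zero and infinity. So the family $\mathcal T$ of quantizers with positive margin does not depend on $w$. Each cell $A$ of such a quantizer equals $\{y:\Pi_y(N_A)=0\}$, and is thus determined by $N_A$. In particular, $\mathcal T$ is finite when $\Theta$ is finite.

In general $\mathcal T$ is countable. Given $j$, split $\cZ$ into finitely many Borel pieces of total-variation diameter less than $1/j$, and pull them back to $\mathcal Y$. If $m(T)\ge1/j$, no piece meets both a cell of $T$ and its complement in positive probability. Only finitely many $T$ have this property.

We show that, for generic $w$, no two distinct quantizers are optimal at the same $\lambda\in(0,1)$. Put $L_A(w):=\int wP_\theta(A)\,d\pi$, a linear form on $L^\infty(\pi)$. Distinct cells of members of $\mathcal T$ have distinct sets $N_A$ modulo $\pi$, so their forms are not proportional. Suppose $T\ne T'$ are both $\lambda$-optimal under $\pi_w$. They lie in $\mathcal T$ by Lemmas~\ref{lem:cert} and~\ref{lem:margin}. After exchanging them if necessary, some cell $A$ of $T$ meets two cells $A_1,A_2$ of $T'$ in positive probability. These three sets are distinct. With all quantities computed under $\pi_w$, on $A$ we have
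\[
c_T(y)=\varphi(y)-\int\log P_\theta(A)\,\Pi_y(d\theta)+(1-\lambda)\log P_Y(A),
\]
and likewise for $T'$. Averaging the identity of Lemma~\ref{lem:tie} over $A\cap A_i$ gives $\ell_i(w)=(1-\lambda)u_i(w)$ for $i=1,2$, where
\[
\ell_i(w):=\frac1{L_{A\cap A_i}(w)}\int wP_\theta(A\cap A_i)\log\frac{P_\theta(A)}{P_\theta(A_i)}\,d\pi,
\qquad u_i(w):=\log\frac{L_A(w)}{L_{A_i}(w)} .
\]
The factor multiplying $w$ in the integral has absolute value at most $1/e$, so $\ell_i$ is a ratio of continuous linear forms. Define $\Psi:=u_2$ if $\ell_2\equiv0$, and $\Psi:=\ell_2u_1-\ell_1u_2$ otherwise. In either case $\Psi$ is real-analytic on $\cW$, does not involve $\lambda$, and vanishes at $w$.

We claim $\Psi\not\equiv0$. In the first case this holds because $L_A\ne L_{A_2}$. In the second, choose $w_0\in\cW$ with $\ell_2(w_0)\ne0$. Choose also $v\in L^\infty(\pi)$ with $L_{A_1}(v)=0$ and $L_A(v)L_{A_2}(v)\ne0$. This is possible because $\ker L_{A_1}$ is not a union of two proper subspaces. Put $w_z:=v+z(w_0-v)$, which lies in $\cW$ for real $z$ near $1$. If $\Psi\equiv0$, then for such $z$,
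\[
\log z+\log L_{A_1}(w_0)=\log L_A(w_z)-\frac{\ell_1(w_z)}{\ell_2(w_z)}\log\frac{L_A(w_z)}{L_{A_2}(w_z)} .
\]
The ratio $\ell_1/\ell_2$ is rational in $z$, and the affine functions $L_A(w_z)$ and $L_{A_2}(w_z)$ do not vanish at $0$. Continue both sides analytically to a point near $0$, avoiding the finitely many singularities, and then once around $0$. The right side is meromorphic near $0$ and returns to its value. The left side changes by $2\pi i$. This contradiction proves the claim.

The zero set of a nonzero real-analytic function on the convex open set $\cW$ is nowhere dense, and it is Lebesgue-null in finite dimension. Discard these sets for the countably many triples $(A,A_1,A_2)$. For any remaining $w$, suppose the frontiers meet at $R\in(K,R_0)$, and take $\lambda,T_\pm$ from Theorem~\ref{thm:main}. A $1$-optimal quantizer has $H(T\mid\theta)=-F_1(T)=0$, so $H(T_+)>K$ forces $\lambda<1$. Hence $T_-=T_+$, and $R$ is the entropy of a member of $\mathcal T$.
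\end{proof}

\subsection{Varying the joint law}
Let $\bar\cH:=\{h:0\le h\le1,\ \E h>0\}$, an open subset of a complete metric space. The map $h\mapsto P_{\theta Y}(h>0)$ is lower semicontinuous. So $\cH$ is a dense $G_\delta$ subset of $\bar\cH$, and is a Baire space.

If a joint law $\mu$ satisfies $\eta\mu\le c^{-1}P_{\theta Y}$ with $\eta,c>0$, then for every $M\ge0$,
\begin{equation}
\label{eq:ui}
\eta I_\mu(\theta;Y)\le\eta\,\KL(\mu\Vert\pi\otimes P_Y)\le\eta\log\frac1{c\eta}+\eta M+\frac1c\,\E(\log f-M)_+ .
\end{equation}
The last expectation is finite and tends to zero as $M\to\infty$, because $I<\infty$. Thus every $P^h$ has finite information $I^h$. Also, for fixed $c$, the left side of \eqref{eq:ui} tends to zero with $\eta$, uniformly in $\mu$. Put $C^\star_h:=I^h-D^\star_h$ and $\Cts_h:=I^h-\Dts_h$. These functions are concave, nondecreasing and $1$-Lipschitz in $R$. If $I^h=0$, then $R_0=0$ and the assertions of the theorem are trivial.

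\begin{lemma}[Continuity in the experiment]
\label{lem:cont}
For fixed $R$, both $C^\star_h(R)$ and $\Cts_h(R)$ are continuous in $h\in\bar\cH$.
\end{lemma}
\begin{proof}
Let $P,P'\le c^{-1}P_{\theta Y}$ be joint laws at total-variation distance $\varepsilon$, and let $p,p'$ be the densities of their $Y$-marginals relative to $P_Y$. Below, $o(1)$ is as $\varepsilon\to0$, uniformly for fixed $c$ and $R$. The set $B:=\{p'\le(1+\sqrt\varepsilon)p\}$ has $P(Y\notin B)\le\sqrt\varepsilon$ and $P'(Y\notin B)\le2\sqrt\varepsilon$.

Let $S$ have kernel $q$, and have rate at most $R$ and marginal $\nu$ under $P$. Let $S'$ use $q$ on $B$ and output a new symbol off $B$. If $S$ is a revealed mixture of quantizers, make this change in each component, so that $S'$ is again such a mixture. Conditioning on $\mathbf 1_B(Y)$ gives
\[
I_{P'}(Y;S')\le o(1)+\int_B\KL(q(\cdot\mid y)\Vert\nu)\,p'(y)\,P_Y(dy)\le R+o(1).
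\]
Write the restriction of $P\wedge P'$ to $\Theta\times B$ as $(1-\eta)P^0$, where $P^0$ is a probability law and $\eta\le2\sqrt\varepsilon$. Then $P=(1-\eta)P^0+\eta\mu$ and $P'=(1-\eta)P^0+\eta\mu'$. Conditioning on the mixture indicator changes a mutual information by at most the entropy of that indicator. Hence
\[
I_P(\theta;S)\le(1-\eta)I_{P^0}(\theta;S)+\eta I_\mu(\theta;Y)+o(1),\qquad
I_{P'}(\theta;S')\ge(1-\eta)I_{P^0}(\theta;S)-o(1).
\]
By \eqref{eq:ui}, $I_{P'}(\theta;S')\ge I_P(\theta;S)-o(1)$. Take the supremum over $S$, use the Lipschitz property in $R$, and exchange $P$ and $P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(i)]
For rationals $0<a<b$, let $\mathcal U\subset\bar\cH$ be the set where $K<a$ and $b<R_0$. By Corollary~\ref{cor:support} and Lemma~\ref{lem:bracket} with $\lambda=1$, the first condition is equivalent to $\Cts_h(a)<a$. By concavity, the second is equivalent to $\Cts_h(b)<\Cts_h(b+1)$. So $\mathcal U$ is open by Lemma~\ref{lem:cont}. Let $\mathcal O_j\subset\mathcal U$ be the set where
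\[
\operatorname{Leb}\{R\in[a,b]:C^\star_h(R)>\Cts_h(R)\}>b-a-1/j .
\]
It is open by Lemma~\ref{lem:cont} and Fatou's lemma.

It is also dense in $\mathcal U$. Given $h\in\mathcal U$, the law of the posterior under $P^h$ is tight in $L^1(\pi)$. Setting $h$ to zero on the observations whose posterior lies outside a large compact set gives a nearby $h'\in\mathcal U$. The retained posteriors are unchanged, so $P^{h'}$ has compact $\cZ$. Part (iii), applied to $P^{h'}$, gives weights $w(\theta)\le1$ arbitrarily close to $1$ with $wh'\in\mathcal O_j$.

Each $\mathcal U\setminus\mathcal O_j$ is therefore nowhere dense in $\bar\cH$, and its trace is nowhere dense in the dense subspace $\cH$. Discard these sets for all $a,b,j$. For any remaining $h$, separation holds almost everywhere in each rational interval $[a,b]\subset(K,R_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(ii)]
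For $h\in\cH$, let $\Pi^h_y\propto h(\cdot,y)\Pi_y$ be the posterior, and let $\cZ_h$ be the support of its law. Fix a countable base of $L^1(\pi)$. Consider a basic open set $O$ such that $P_Y(\Pi^g_Y\in O)>0$ for some $g\in\cH$. The set $\{h:P_Y(\Pi^h_Y\in O)>0\}$ is open, because $h_k\to h$ implies $\Pi^{h_k}_Y\to\Pi^h_Y$ in probability. It is dense, because we may replace $h$ by $g$ on $\Theta\times B$, where $B\subset\{y:\Pi^g_y\in O\}$ has arbitrarily small positive probability. Intersecting over $O$ shows that a generic $h$ satisfies $\cZ_g\subset\cZ_h$ for all $g\in\cH$.

Fix such an $h$ and work under $P^h$. Let $A$ be a cell of a quantizer $T$ with margin $m>0$. Then $z(N_A)\notin(0,m)$ for all $z\in\cZ_h$. Suppose $0<\Pi^h_Y(N_A)<1$ with positive probability. Multiplying $h$ by a small constant on $N_A\times\mathcal Y$ gives $g\in\cH$ with $\Pi^g_Y(N_A)\in(0,m)$ with positive probability. This contradicts $\cZ_g\subset\cZ_h$. Hence $\Pi^h_y(N_A)=\mathbf 1\{y\notin A\}$ almost everywhere, so the events $\{Y\in A\}$ and $\{\theta\notin N_A\}$ agree almost surely. Thus $H(T\mid\theta)=0$ and $K^+\le K$. Corollary~\ref{cor:support} completes the proof, since both frontiers vanish from $R_0$ onward.
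\end{proof}

\section{Examples delimiting the results}
\label{app:examples}
\paragraph{A contact that survives perturbation.}
Let $Y$ be uniform on $\{1,2,3\}$, with posteriors $(0.9,0.1,0)$, $(0.8,0.2,0)$ and $(0,0.1,0.9)$. The middle parameter value is compatible with every observation, so $K=0$. Let $T:=\mathbf 1\{Y=3\}$. The posteriors are distinct, so $0<H(T)<H(Y)=R_0$.

Take any summary $S$. Given $S$ and $T$, the parameter takes a value that reveals $T$ with probability at least $1/2$. Given $S$, it can therefore be garbled into a copy of $T$ erased with probability $1/2$, so $I(\theta;T\mid S)\ge\frac12H(T\mid S)$. The first two posteriors are within total-variation distance $1/2$. So, given $T$, the parameter is a garbling of a copy of $Y$ erased with probability $1/2$, and $I(\theta;S\mid T)\le\frac12I(Y;S\mid T)$. Together these give $F_{1/2}(S)\le F_{1/2}(S,T)\le F_{1/2}(T)$, and the frontiers meet at $H(T)$. The argument applies to all nearby joint laws with the same zeros.

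\begin{proposition}[Deciding separation]
\label{prop:hard}
Given a rational joint law on finite sets and an integer $R\in(0,R_0)$, it is NP-hard to decide whether $D^\star(R)<\Dts(R)$.
\end{proposition}
The graph experiment below is that of \citet{bv}, who show that its clique partition is optimal exactly when there is no larger clique. We must also exclude every other quantizer and every other slope.

\begin{proof}
Given a graph $G_0$ with at least one edge and an integer $k\ge4$, it is NP-hard to decide whether its clique number satisfies $\omega(G_0)>k$. Complete each edge to a $k$-clique, called a gadget, using $k-2$ new vertices. The resulting graph $G$ has $\omega(G)=\max\{k,\omega(G_0)\}$. Let $Y$ be uniform on the edge set $E$ of $G$, and let $\theta$ be a uniformly chosen endpoint of $Y$.

A cell $A$ is a set of edges, with degrees $d_A$, vertex set $V_A$ and posterior $\Pi_A(u)=d_A(u)/(2|A|)$. At $\lambda=1/2$, inequality \eqref{eq:cert} becomes
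\[
Q^{\top}MQ\le1,\qquad M_{uv}:=\frac{2|A|}{d_A(u)d_A(v)}\ \text{ for }uv\in A,
\]
with $M_{uv}=0$ for non-edges. For the partition into gadgets, $M$ is $k/(k-1)$ times the adjacency matrix. By \citet{ms}, the adjacency form has maximum $1-1/\omega(G)$ on the simplex. So this partition is certified exactly when $\omega(G_0)\le k$.

We show that no other partition can be $\frac12$-certified. In a certified partition, positive margin forces each cell $A$ to contain all edges of $G$ within $V_A$. Hence $M\Pi_A=1$ on $V_A$, so $\Pi_A$ maximizes the quadratic form and $M\Pi_A\le1$ at every vertex. If $a,b\in V_A$ are nonadjacent, moving a little mass from $a$ to $b$ leaves the form unchanged. The new maximizer $Q$ also has $MQ=1$ on $V_A$. Therefore $a$ and $b$ have the same neighbors in $A$.

Consider an edge $xz\in A$ with $x$ new. The $t:=d_A(x)$ neighbors of $x$ in $A$ form a clique, and each of the other $s\ge1$ vertices of $V_A$ has exactly these neighbors. Thus
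\begin{equation}
\label{eq:M}
M_{xz}=\frac{t(t-1)+2st}{t(t-1+s)}>1,\qquad\text{and }M_{xz}=2\text{ if }t=1 .
\end{equation}
Fix a gadget $\Gamma$ with new vertices $x_1,x_2$, and let $A$ be the cell of $x_1x_2$. Every vertex of $V_A$ is adjacent to $x_1$ or $x_2$, so $V_A\subset\Gamma$ and $\Pi_A$ is uniform. Suppose $z\in\Gamma\setminus V_A$. Then $\sum_{a\in V_A}M_{za}\le|V_A|$. By \eqref{eq:M}, this is impossible if $z$ is new or if all of $V_A$ is new. The only remaining case is $V_A=\Gamma\setminus\{z\}$ with $z$ an original vertex. For each new $x\in\Gamma$, the cell of $xz$ then contains no other vertex of $V_A$, since it would otherwise contain an edge of $A$. So $M_{xz}=2$, and the sum is at least $2(k-2)>k-1$, again a contradiction. Thus $V_A=\Gamma$. We conclude that a $\frac12$-optimal quantizer exists exactly when $\omega(G_0)\le k$.

Finally, put $R:=\lceil\log_2|E|\rceil$. Adjoin an independent experiment in which $Y'$ is uniform on $3^R\le3|E|^2$ symbols and $\theta'$ is $Y'$ erased with probability $1/2$. Every summary of $Y'$ has $F_{1/2}=0$. In the product, $H(Y)\le R\le H(Y')<R_0$. Any summary of $Y$ can thus be padded to rate exactly $R$ without changing $F_{1/2}$, so $1/2$ is a slope at $R$ by Lemma~\ref{lem:product}. If the frontiers meet at $R$, Theorem~\ref{thm:main} and Lemma~\ref{lem:product} give a $\frac12$-optimal quantizer $T$ of $Y$. Conversely, given such a $T$, the quantizers $T$ and $(T,Y')$ satisfy condition (iii). So separation holds at $R$ exactly when $\omega(G_0)>k$.
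\end{proof}

\section{Related work and connections}
\label{app:related}
\paragraph{Stochastic summaries and time-sharing.}
The closest work is \citet{bps}. Besides their main theorem, they give a sufficient condition for finite observation spaces (their Proposition~C.3). It compares the singular mass between two cell posteriors of an optimal mixture with a chord of the frontier. Our margin builds on that idea. It compares single observations with cells, uses the true slope, and applies on general spaces. Their proof also uses the integrability of $\varphi$, which drives Lemma~\ref{lem:compact}. Equality on $[0,K]$ is elementary and extends the deterministic-target case of \citet{ktv}. Our contribution there is the generic converse.

\paragraph{Rate--distortion tools.}
Lemma~\ref{lem:cert} specializes the classical dual optimality condition of rate--distortion theory \citep{csiszar}. We prove it for completeness. \citet{glcb} prove the existence of Lagrangian-optimal entropy-constrained quantizers. Lemma~\ref{lem:compact} differs in that determinism of the limit comes from near-optimality among all channels. Identity \eqref{eq:p2} and the study of its equality case follow the factorization method of \citet{gn}. \citet{dk} use analyticity to show that a different degeneracy of lossy coding is exceptional.

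\paragraph{One-shot and block coding.}
For finite alphabets, block codes approach the bottleneck frontier as the block length grows \citep{cw}. Theorem~\ref{thm:main} shows that they reach it at a finite length only if they reach it at length one. \citet{flamich} determine the one-shot variable-length rate within an additive constant through functional information, which equals mutual information exactly for singular channels. That is a condition on the test channel, which in our problem is the unknown optimal summary. The conditions of Corollary~\ref{cor:support} and Theorem~\ref{thm:generic} concern the experiment itself.

\end{document}
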